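# ORDER BOUNDS AND A SQUARE-ROOT LAW FOR STRUCTURED SECANT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $F(x)=0$ can be solved from values of $F$ when the Jacobian at a nonsingular zero is a computed part plus an unknown member of a known set $\mathcal A\subseteq\mathbb R^{n\times n}$. We work under the Hölder hypothesis of Dennis and Walker, with exponent $p$. Let $\tau(\mathcal A)$ be the best local R-order per evaluation that a deterministic method can guarantee, in the worst case over $F$ and the computed part. For every affine $\mathcal A$ of positive dimension, $\log\tau(\mathcal A)$ lies between $1/5$ and $O(\log\log n)$ times $h^{-1}\log(1+ph)$, where $h$ is an integer obtained from rank computations. The lower bound is attained by a least-change method with several secant conditions. For every semialgebraic $\mathcal A$ of dimension at most $q$, we prove $\log\tau(\mathcal A)\ge(1-o(1))(\log q)/\sqrt{8q}$ as $q\to\infty$ with $p$ fixed, independently of $n$. The constant in this bound is best possible. Only evaluations of $F$ are counted, and arithmetic is exact.

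**1. Introduction.** We are concerned with the local solution of

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

when values of $F$ are expensive and $F'$ is only partly known. Dennis and Walker [9] describe such partial knowledge by a computed part $C(x)$ and an affine set $\mathcal A$ from which the rest of the Jacobian is to be chosen. They show that least-change secant methods with suitable secant data are locally q-superlinearly convergent when $F'(x_*)-C(x_*)\in\mathcal A$. This conclusion is the same for every $\mathcal A$, including $\mathbb R^{n\times n}$, so it does not tell us what a structure is worth. Our aim is to measure that worth by the best order of convergence which the structure permits.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the Frobenius norm. An exponent $p\in(0,1]$ is fixed throughout, and the following assumptions are those of [9].

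*The standard hypothesis.* The map $F$ is differentiable on an open convex set $\Omega$ containing a zero $x_*$, and there are constants $\gamma,\gamma_c$ such that on $\Omega$

$$|F'(x)-F'(x_*)|\le\gamma|x-x_*|^p,\qquad |C(x)-C(x_*)|\le\gamma_c|x-x_*|^p .$$

A problem $(F,C)$ is *admissible* for a nonempty set $\mathcal A$ if this hypothesis holds, $F'(x_*)$ is nonsingular, and $A_*=F'(x_*)-C(x_*)\in\mathcal A$. As in [9], the structure is required only at $x_*$.

A *method* is any deterministic rule which chooses the evaluation point $x_{i+1}$ from $F(x_0),\dots,F(x_i)$. It may make free use of $p$, $\mathcal A$, the function $C$, and starting data $x_0$ and $A_0\in\mathcal A$. Put $\epsilon_i=\min_{l\le i}|x_l-x_*|$. The method *has order* $\tau$ on $\mathcal A$ if

$$\liminf_{i\to\infty}\big(\log^+(1/\epsilon_i)\big)^{1/i}\ge\tau \tag{1.2}$$

for every admissible problem and all starting data in some neighborhood of $(x_*,A_*)$. The neighborhood may depend on the problem. This is the R-order of [19], counted per evaluation. A method which reports unevaluated approximations can evaluate them at the times $1,4,9,\dots$ without changing its order, so such methods are covered. We denote the supremum of the attainable orders by $\tau(\mathcal A)$.

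We prove two main results. The first, Theorem 5.4, concerns affine sets of positive dimension. To each we attach an integer $h\ge1$, its *index*, and we show that

$$\frac15\cdot\frac{\log(1+ph)}{h}\le\log\tau(\mathcal A)\le 4c_n\frac{\log(1+ph)}{h},\qquad c_n=576+2\lceil\log_2\log_2(2n)\rceil. \tag{1.3}$$

The constants have not been optimized; $c_n<600$ for $n\le2^{2000}$. The upper bound applies to all deterministic methods, whether or not they resemble secant methods. It is a worst-case statement about the computed part, and we claim nothing for special choices such as $C=0$.

The second result, Theorem 5.5, drops linearity. As $q\to\infty$,

$$\inf_{\dim\mathcal A\le q}\log\tau(\mathcal A)=(1+o(1))\frac{\log q}{\sqrt{8q}}, \tag{1.4}$$

where the infimum is over all $n$ and all nonempty semialgebraic $\mathcal A\subseteq\mathbb R^{n\times n}$. Thus $q$ unknown parameters, however they enter the Jacobian, are asymptotically no worse than $\sqrt{2q}$ unknown columns. This covers unknown sparsity patterns, low-rank and factored forms, and Jacobians of short programs whose text is not available. For nonlinear $\mathcal A$ we make no claim about the arithmetic cost of the method.

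For unstructured problems, the classical secant and finite-difference schemes have orders with logarithm about $(\log n)/n$ [4], [19], and Broyden's method is $2n$-step quadratically convergent [12]. The optimal order for a single smooth equation was studied in [5]. Mannel [15] obtains faster convergence of Broyden's method when some equations are affine.

The established way to profit from a general structure is to identify the Jacobian from few differences. See [7], [18] for sparsity patterns and [14], [20] for linear families. Identification can require $q$ evaluations, as a single unknown row shows, and the resulting order then has logarithm about $(\log q)/q$. Amsel et al. [1] approximate a matrix from a $q$-dimensional linear family with about $\sqrt q$ products, and Musco and Ramesh [16] characterize the cost for sparsity patterns. Both use products with the transpose, which values of $F$ do not supply. Lower bounds for unstructured linear systems, with and without the transpose, are in [10]. Our methods solve (1.1) without identifying the Jacobian.

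In § 2 we define the index. In § 3 we give the method for affine sets, and in § 4 we extend it to semialgebraic sets. In § 5 we show that a method which is too fast forces certain spaces of matrices to be nearly nilpotent, and we derive (1.3) and (1.4). The algebraic theorem which rules out such spaces does not involve (1.1), and it is proved in an appendix.

**2. The index of a structure.** Let $\mathcal S\subseteq\mathbb R^{n\times n}$ be a subspace of dimension $q$. For a matrix $V$ with $n$ rows, put

$$\mathcal S_V=\{M\in\mathcal S: MV=0\}.$$

This is the uncertainty which remains after the products with the columns of $V$ are known. Set $g_0=q$ and, for $j\ge1$,

$$g_j=\min_{V\in\mathbb R^{n\times j}}\dim\mathcal S_V,\qquad r_j=g_{j-1}-g_j .$$

The $r_j$ are the Cartan characters of $\mathcal S$, familiar from exterior differential systems [6]. Call $V$ *regular* if, for each $j$, its first $j$ columns attain the minimum $g_j$. The regular matrices of a given size form an open set with null complement. The characters can therefore be computed, with probability one, from one random $V$. Define

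$$h=\max\{j: r_j\ge j\},\qquad d=\min_{j\ge1}(j+r_j),$$

with $h=0$ if $\mathcal S=\{0\}$. We call $h$ the *index* of $\mathcal S$ and of every affine set parallel to it.

We use the following lemma of Flanders [11] several times; see also [3].

LEMMA 2.1. *If $L_0$ has maximal rank in a linear space $\mathcal L$ of linear maps, then $L(\ker L_0)\subseteq\operatorname{im}L_0$ for every $L\in\mathcal L$.*

*Proof.* Suppose that $L_0z=0$ and $Lz\notin\operatorname{im}L_0$. Choose $z_1,\dots,z_r$ so that the $L_0z_i$ form a basis of $\operatorname{im}L_0$. For small $t\neq0$, the image of $L_0+tL$ contains the $r+1$ independent vectors $(L_0+tL)z_i$ and $Lz$. This contradicts maximality. ∎

LEMMA 2.2. *Let $V=[V',v]\in\mathbb R^{n\times j}$ be regular, and put $W=\{Mv:M\in\mathcal S_{V'}\}$. Then $\dim W=r_j$, and every member of $\mathcal S_V$ has its image in $W$. Moreover, $r_1\ge r_2\ge\cdots$ and*

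$$d\le 2h+1,\qquad d\le\sqrt{2q}+1. \tag{2.1}$$

*Proof.* For $u\in\mathbb R^n$, define $L_u$ on $\mathcal S_{V'}$ by $L_uM=Mu$. Its rank is $g_{j-1}-\dim\mathcal S_{[V',u]}\le r_j$, with equality for $u=v$. The kernel of $L_v$ is $\mathcal S_V$, so Lemma 2.1 gives the first two assertions. Appending a further column to $V$ so that it stays regular shows that $r_{j+1}\le\dim W=r_j$.

Since $r_{h+1}\le h$, we have $d\le2h+1$. Since $r_j\ge d-j$ for all $j$, we have $q=\sum r_j\ge d(d-1)/2$, which gives the second bound. ∎

Two examples will accompany us. If $\mathcal S$ is a sparsity pattern, then $r_j$ is the number of rows with at least $j$ free entries. Hence $h$ is the largest integer such that $h$ rows have at least $h$ free entries each. For $n\ge5$, a tridiagonal pattern with a full last row has $h=3$, although identifying a member takes $n$ products. If $\mathcal S$ is the space of symmetric matrices, then $r_j=n-j+1$ for $j\le n+1$, and $d=n+1$.

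**3. A least-change method for affine structures.** Lemma 2.2 says that $j$ differences determine all but $r_j$ linear combinations of the rows of the Jacobian. We use the known combinations to reduce (1.1) to $r_j$ unknowns, and we take differences again in those unknowns only. The elimination is of the bordering type, and the matrices are reused for several steps in the manner of Shamanskii [22] and Brent [4].

With § 4 in mind, we isolate the property that is needed. A *chart* consists of a set $\Sigma\subseteq\mathbb R^{n\times n}$ which is affine or compact, a matrix $V=[v_1,\dots,v_j]$, an integer $r$, and for each $A\in\Sigma$ an $n\times(n-r)$ matrix $Q(A)$ with orthonormal columns. We require that, for some $\beta$,

$$\|Q(A)^T(A'-A)\|\le\beta\|(A'-A)V\|\qquad\text{for all }A,A'\in\Sigma. \tag{3.1}$$

The *cost* of the chart is $j+r$.

Fix $m\ge1$. One *cycle* starts from a point $x$ with $t=|F(x)|>0$ and from the current approximation $A$. A dagger denotes the pseudoinverse, and empty matrices are allowed.

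1. Form the matrix $Y$ with columns $[F(x+tv_i)-F(x)]/t-C(x)v_i$. Among the minimizers of $\|\bar AV-Y\|$ over $\bar A\in\Sigma$, let $A_+$ be one nearest to $A$. Put $H=Q(A_+)^T(C(x)+A_+)$ and $Q=Q(A_+)$.
2. Let $U=[u_1,\dots,u_r]$ be an orthonormal basis of $\ker H$. Form the matrix $Z$ with columns $[F(x+tu_i)-F(x)]/t$.
3. Starting with $x^0=x$, compute for $l=0,\dots,m-1$

$$w^l=x^l-H^\dagger Q^TF(x^l),\qquad x^{l+1}=w^l-UZ^\dagger F(w^l).$$

The result is $x_+=x^m$. Step 1 is a version of the least-change criterion of [8], [9] with several secant conditions. Counting $F(x)$, and charging $F(x_+)$ to the next cycle, a cycle uses $j+r+2m$ evaluations.

THEOREM 3.1. *Let $F$ and $C$ satisfy the standard hypothesis with $J=F'(x_*)$ nonsingular, and fix a chart. Put*

$$\delta=\operatorname{dist}(J-C(x_*),\Sigma),\qquad \omega=|x-x_*|^p+\delta .$$

*There are positive constants $\omega_0$ and $\kappa$, independent of $x$, $A$, $\delta$ and $m$, with the following property. If $x\ne x_*$ and $\omega\le\omega_0$, then $H$ and $Z$ have full rank, all evaluation points lie within $\kappa|x-x_*|$ of $x_*$, and*

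$$|x_+-x_*|\le(\kappa\omega)^m|x-x_*|. \tag{3.2}$$

*Proof.* The mean value inequality gives, for $y,y'\in\Omega$,

$$|F(y')-F(y)-J(y'-y)|\le\gamma\max\{|y-x_*|,|y'-x_*|\}^p\,|y'-y| . \tag{3.3}$$

In particular, $t$ is comparable to $|x-x_*|$. Let $\hat A$ be a point of $\Sigma$ nearest to $J-C(x_*)$. By (3.3), $Y=\hat AV+O(\omega)$. The choice of $A_+$ gives $\|(A_+-\hat A)V\|\le2\|\hat AV-Y\|=O(\omega)$. Hence (3.1) and (3.3) yield

$$H=Q^TJ+O(\omega),\qquad Z=JU+O(\omega).$$

The singular values of $Q^TJ$ and $JU$ lie between $1/|J^{-1}|$ and $|J|$. For small $\omega$, therefore, $H$ and $Z$ have full rank and bounded pseudoinverses, and

$$I-H^\dagger H=UU^T,\qquad Z^\dagger JU=I+O(\omega).$$

Suppose that $e=x^l-x_*$ satisfies $|e|\le|x-x_*|$. Then $Q^TF(x^l)=He+O(\omega|e|)$, and so

$$w^l-x_*=UU^Te+O(\omega|e|),\qquad F(w^l)=JUU^Te+O(\omega|e|).$$

It follows that $x^{l+1}-x_*=O(\omega|e|)$. Induction on $l$ completes the proof. ∎

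THEOREM 3.2. *Let $\mathcal A$ be affine, and let $d$ be defined by its parallel subspace. Then $\mathcal A$ is the set of a chart of cost $d$. On every admissible problem, repetition of the cycle converges locally, with q-order $1+mp$ per cycle. Consequently,*

$$\tau(\mathcal A)\ge(1+mp)^{1/(d+2m)}\qquad\text{for every }m\ge1. \tag{3.4}$$

*Proof.* Choose $j$ with $j+r_j=d$ and a regular $V\in\mathbb R^{n\times j}$. Let $Q$ be an orthonormal basis of $W^\perp$, with $W$ as in Lemma 2.2. On the parallel subspace, the linear map $M\mapsto Q^TM$ vanishes on the kernel of $M\mapsto MV$. This gives (3.1). Now (3.2) holds with $\delta=0$. From a sufficiently close start, the logarithm of the reciprocal error after $s$ cycles is thus at least a positive multiple of $(1+mp)^s$, which gives (3.4). ∎

Nothing is required of $A_0$, and for affine $\mathcal A$ each cycle is ordinary linear algebra. Theorem 3.1 also covers a slightly wrong structure. For small $\delta>0$, the cycles converge linearly, with asymptotic factor at most $(\kappa\delta)^m$, from actual values of $F$.

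**4. Nonlinear structures.** A set is semialgebraic if it can be described by finitely many polynomial equations and inequalities. We use the following facts from [2]. Polynomial images of semialgebraic sets are semialgebraic and have no larger dimension. Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds. A nowhere dense semialgebraic subset of such a manifold has smaller dimension.

Applied to tangent spaces, Lemma 2.2 gives a subspace $W$ which varies from point to point. The essential observation is that $W$ is locally constant on each set of matrices consistent with the data.

LEMMA 4.1. *Every semialgebraic set of matrices of dimension at most $q$ is covered by countably many compact charts, each of cost at most $\sqrt{2q}+1$.*

*Proof.* We use induction on the dimension. It suffices to treat a connected semialgebraic analytic manifold $\mathcal M$, with tangent spaces $T_A$.

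For $j\le n+1$, minimize $\dim(T_A)_V$ over $(A,V)\in\mathcal M\times\mathbb R^{n\times j}$. By analyticity, the minimum is attained on an open dense set. Hence some $V^*\in\mathbb R^{n\times(n+1)}$ has leading blocks which attain all these minima at some point of $\mathcal M$. They then do so on an open dense semialgebraic subset $\mathcal M'$. The remainder $\mathcal M\setminus\mathcal M'$ is covered by the induction hypothesis.

On $\mathcal M'$, the matrix $V^*$ is regular for $T_A$, and the characters of $T_A$ are constant. Choose $j\le n+1$ to minimize $j+r_j$; the minimum is at most $\sqrt{2q}+1$ by (2.1). Let $V=[V',v]$ consist of the first $j$ columns of $V^*$.

The map $\phi(A)=AV$ has constant rank on $\mathcal M'$. By the rank theorem, each point of $\mathcal M'$ has a neighborhood with coordinates $A=A(a,b)$, ranging over a product of balls, in which $\phi=\psi(a)$ for an embedding $\psi$. The subspace of Lemma 2.2 is

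$$W=\{Mv:M\in(T_A)_{V'}\}=\{y:[0,y]\in\operatorname{im}\psi'(a)\},$$

so it depends on $a$ alone. Let $Q(a)$ be an orthonormal basis of $W^\perp$.

The partial derivatives of $A$ with respect to $b$ lie in $(T_A)_V$, so their images lie in $W$. Thus $Q(a)^TA(a,b)$ is independent of $b$. On a product of smaller closed balls we obtain, for suitable $\beta_1$ and $\beta$,

$$\|Q(a)^T(A(a',b')-A(a,b))\|=\|Q(a)^T(A(a',b')-A(a,b'))\|\le\beta_1|a'-a|\le\beta\|\psi(a')-\psi(a)\| .$$

This is (3.1). Countably many of these neighborhoods cover $\mathcal M'$. ∎

We do not know which chart contains $A_*$, and we search for it by enumeration, as in identification in the limit [13]. This search allows $A_*$ to be a singular point of $\mathcal A$.

THEOREM 4.2. *Let $\mathcal A$ be semialgebraic of dimension at most $q$. Then*

$$\tau(\mathcal A)\ge(1+mp)^{1/(\sqrt{2q}+1+2m)}\qquad\text{for every }m\ge1 .$$

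*Proof.* List the charts as $\Sigma_1,\Sigma_2,\dots$, with each occurring infinitely often, and start a counter at $\ell=1$. At a point $x$ with $t=|F(x)|>0$, try a cycle with $\Sigma_\ell$. Abandon it if $H$ or $Z$ lacks full rank, or if a trial point, including $x_+$, is farther than $\sqrt t$ from $x$. Otherwise accept $x_+$ if

$$|F(x_+)|\le\min\{\tfrac12,\ \ell t^{mp}\}\,t. \tag{4.1}$$

If the cycle is abandoned or rejected, keep $x$ and increase $\ell$ by one.

Consider an admissible problem and a chart $\Sigma$ containing $A_*$. Let $\Omega_0\subseteq\Omega$ be a ball about $x_*$ on which $|F(x)|$ is comparable to $|x-x_*|$. Put $\Omega_1=\{x\in\Omega_0:|F(x)|\le t_0\}$. For small $t_0$, every point within $\sqrt{t_0}$ of $\Omega_1$ lies in $\Omega_0$. Accepted iterates therefore remain in $\Omega_1$ once they start there.

By Theorem 3.1, we can decrease $t_0$ and find $\ell_0$ so that every cycle with $\Sigma$ from a point of $\Omega_1$ is accepted when $\ell\ge\ell_0$. The counter cannot pass an index $\ell\ge\ell_0$ with $\Sigma_\ell=\Sigma$. Hence it is eventually constant, and from then on (4.1) holds in every cycle. The order follows as in Theorem 3.2. ∎

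COROLLARY 4.3. *Given $n$, $T$ and $m$, there is one method with local order at least $(1+mp)^{1/(2\sqrt T+1+2m)}$ on the following class. The map $F$ satisfies the standard hypothesis with $C=0$, the matrix $F'(x_*)$ is nonsingular, and $F$ is computed near $x_*$ by some straight-line program with at most $T$ operations. Each operation is a differentiable function of at most two inputs or earlier results. The program need not be known.*

*Proof.* By the chain rule, $F'(x_*)$ is a polynomial in the at most $2T$ partial derivatives of the operations. The polynomial depends only on the wiring of the program, and there are finitely many wirings. Apply Theorem 4.2 with $q=2T$. ∎

**5. Limits on the order of convergence.** In this section $\mathcal A$ is affine, with parallel subspace $\mathcal S$. For a subspace $\mathcal T$ and $K\in\mathbb R^{n\times n}$, define

$$\nu_k(K,\mathcal T)=\max\{|KM_k\cdots KM_1|:M_i\in\mathcal T,\ \|M_i\|\le1\},\qquad \nu_k(K)=\inf_{V\in\mathbb R^{n\times k}}\nu_k(K,\mathcal S_V).$$

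Thus $\nu_k(K)=0$ means that $k$ products can make the preconditioned uncertainty $K\mathcal S_V$ arbitrarily nearly nilpotent of index at most $k$. The infimum need not be attained. This matters because a method can come very close to a zero without ever being able to compute it exactly. The function $\nu_k$ is continuous, since the products in its definition are uniformly Lipschitz in $K$ on bounded sets.

THEOREM 5.1. *For every affine $\mathcal A$ we have $\tau(\mathcal A)\le1+p$. If $k\ge2$ and $\nu_k(J_0^{-1})>0$ for some nonsingular $J_0$, then*

$$\tau(\mathcal A)\le(1+p(k+1))^{1/(k-1)}. \tag{5.1}$$

*Both bounds hold already for problems with a constant computed part.*

The proof requires two lemmas.

LEMMA 5.2. *Let $L(\theta)$ be a linear map between Euclidean spaces which depends polynomially, with degree at most $n$, on a point $\theta$ of a Euclidean space. Suppose that all three spaces have dimension at most $n^2$. Let $P(\theta)$ be the orthogonal projection onto $\ker L(\theta)$. There is $c>0$, depending only on $n$, such that every closed ball of radius $\eta$ contains a closed ball of radius $c\eta$ near which $P$ is smooth and on which $|P'|\le1/(c\eta)$.*

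*Proof.* Let $r$ be the maximal rank of $L$, and put $G=L^*L$. Let $\sigma_i$ be the $i$th elementary symmetric function of the eigenvalues of $G$, with $\sigma_0=1$. Diagonalizing $G$ shows that, for every $\theta$,

$$\sigma_rP=\sum_{i=0}^r(-1)^i\sigma_{r-i}G^i .$$

Hence $\sigma_r$ and $\sigma_rP$ are polynomials in $\theta$ whose degrees are bounded in terms of $n$. They satisfy $|\sigma_rP|\le\sigma_r$, and $\sigma_r\not\equiv0$.

Let $\sigma>0$ be the maximum of $\sigma_r$ on the concentric ball of radius $\eta/2$. By scaling and the equivalence of norms on polynomials of bounded degree, both polynomials have derivatives $O(\sigma/\eta)$ on the whole ball. Thus $\sigma_r\ge\sigma/2$ within a fixed multiple of $\eta$ of a maximizing point. The quotient rule completes the proof. ∎

LEMMA 5.3. *Suppose that $\nu_k(J_0^{-1})>0$, and let $u$ be a unit vector which is regular for $\mathcal S$. There are $\eta_0,c_0>0$ with the following property. Let $\|\hat J-J_0\|\le\eta_0$, $0<\eta\le\eta_0$ and $b=\hat Ju$. Consider any deterministic procedure which adaptively requests $k-1$ products $Jv_1,\dots,Jv_{k-1}$ with an unknown member of*

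$$\mathcal B_0=\{J\in\hat J+\mathcal S:\|J-\hat J\|\le\eta\}.$$

*Then $\mathcal B_0$ contains a segment on which all the answers are the same and whose endpoints $J,J'$ satisfy $|J'^{-1}b-J^{-1}b|\ge c_0\eta^k$.*

*Proof.* Write $x(J)=J^{-1}b$. Take $\eta_0$ so small that, uniformly in $\hat J$ and $J\in\mathcal B_0$, the inverse $J^{-1}$ exists and is bounded, $\nu_k(J^{-1})\ge\nu>0$, and $x(J)$ stays in a compact set of regular vectors. Implied constants below are independent of $\hat J$, $\eta$ and the procedure.

Put $\mathcal S_0=\mathcal S$ and $\mathcal S_l=\mathcal S_{[v_1,\dots,v_l]}$. We construct nested balls $\mathcal B_l$ of radius $c^l\eta$ in translates of $\mathcal S_l$, on which the first $l$ answers are constant. Given $\mathcal B_{l-1}$, the vector $v_l$ is determined. Let $P_l(J)$ be the orthogonal projection of $\mathcal S_l$ onto $\{M\in\mathcal S_l:Mx(J)=0\}$. This subspace is the kernel of $M\mapsto M\operatorname{adj}(J)b$. Lemma 5.2 therefore gives a ball in $\mathcal B_{l-1}$, of radius $c^l\eta$, on which the derivative of $P_l$ along $\mathcal S_{l-1}$ is $O(1/\eta)$. Let $\mathcal B_l$ be the section of that ball through its center and parallel to $\mathcal S_l$.

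Let $J$ be the center of $\mathcal B_{k-1}$, and put $K=J^{-1}$, $x=Kb$ and $V=[v_1,\dots,v_{k-1},x]$. Choose $M_1,\dots,M_k\in\mathcal S_V$ of norm at most one, and a unit vector $y$, such that

$$|KM_k\cdots KM_1y|\ge\nu .$$

We claim that for $l=0,\dots,k-1$ there is $D_l\in\mathcal S_l$ with

$$D_lx=M_{l+1}KM_l\cdots KM_1y,\qquad \|D_l\|=O(\eta^{-l}). \tag{5.2}$$

Since $x$ is regular and $M_1x=0$, Lemma 2.2 gives $D_0\in\mathcal S$ with $D_0x=M_1y$. We may take $D_0$ bounded, because $M\mapsto Mx$ has constant rank on the compact set containing $x$.

Given $D_{l-1}$, differentiate the identity

$$\big(P_l(\tilde J)M_{l+1}\big)\,x(\tilde J)=0$$

at $\tilde J=J$ in the direction $D_{l-1}$. We have $P_l(J)M_{l+1}=M_{l+1}$, and the derivative of $x(\tilde J)$ is $-KD_{l-1}x$. Hence $D_l=\big(P_l'(J)[D_{l-1}]\big)M_{l+1}$ satisfies $D_lx=M_{l+1}KD_{l-1}x$. This proves (5.2).

In particular, $D=D_{k-1}$ satisfies $|KDx|\ge\nu$. Put $s=c^{k-1}\eta/\|D\|$, which is at least a positive multiple of $\eta^k$. Then $J'=J+sD$ lies in $\mathcal B_{k-1}$, and $x(J')-x=-sJ'^{-1}Dx$. The lemma follows. ∎

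*Proof of Theorem 5.1.* We fix a method and build a problem in response to its requests, following the resisting-oracle principle of [5], [17]. We first prove (5.1). Take $C$ constant with $J_0-C\in\mathcal A$, and put $\mu=1+p(k+1)$. Let $\varphi$ be a smooth function which equals 1 on $|x|\le1/2$ and vanishes on $|x|\ge1$.

At the start of stage $i$ we have a smooth map $F_i$, a point $z_i$, a radius $\rho_i$ and a matrix $J_i\in J_0+\mathcal S$. They satisfy $F_i(x)=J_i(x-z_i)$ on the open ball $B(z_i,\rho_i)$. No point evaluated so far lies in that ball, and $F_i$ agrees with all answers given so far. Initially $F_0(x)=J_0x$, $z_0=0$, and $\rho_0$ is small.

Put $b=J_iu$. For $J\in J_i+\mathcal S$ with $\|J-J_i\|\le\rho_i^p$, consider the map

$$F_i(x)+\varphi\Big(\frac{x-z_i}{\rho_i}\Big)\Big[(J-J_i)(x-z_i)-\rho_i^{1+p}b\Big]. \tag{5.3}$$

It agrees with the earlier answers. It is affine on $B(z_i,\rho_i/2)$, with derivative $J$ and zero $z_i+\rho_i^{1+p}J^{-1}b$. Its value at $x$ is determined by the single product $J(x-z_i)$.

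Apply Lemma 5.3, with $\hat J=J_i$ and $\eta=\rho_i^p$, to the next $k-1$ evaluations of the method. Along the resulting segment, these evaluation points and their values are fixed. Meanwhile the zero of (5.3) traces a connected set of diameter at least $c_0\rho_i^\mu$. Some point $z_{i+1}$ of this set has distance at least

$$\rho_{i+1}=\frac{c_0}{4k}\rho_i^\mu$$

from all $k-1$ evaluation points. Let $J_{i+1}$ and $F_{i+1}$ be the corresponding matrix and map. If $\rho_0$ is small enough, then at every stage

$$B(z_{i+1},\rho_{i+1})\subseteq B(z_i,\rho_i/4),\qquad \rho_{i+1}^p\le\tfrac12\rho_i^p,\qquad \|J_{i+1}-J_0\|\le2\rho_0^p\le\eta_0 .$$

The construction can therefore continue indefinitely.

Let $x_*=\lim z_i$, so that $|x_*-z_i|\le\rho_i/4$. The differences $G_i=F_{i+1}-F_i$ vanish outside $B(z_i,\rho_i)$ and satisfy $|G_i'|=O(\rho_i^p)$. Thus $F=\lim F_i$ is continuously differentiable and agrees with all the answers. We have $F(x_*)=0$, and $F'(x_*)=\lim J_i$ is a nonsingular member of $C+\mathcal A$. Moreover, $G_i'(x)=G_i'(x_*)$ unless $|x-z_i|>\rho_i/2$, and in that case $\rho_i<4|x-x_*|$. Summing over those $i$ gives

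$$|F'(x)-F'(x_*)|=O(|x-x_*|^p).$$

The problem is admissible.

We must also defeat starting data arbitrarily close to $(x_*,A_*)$ for this one problem. To do so, divide the stages into consecutive finite blocks. Assign each block to one of countably many runs of the method, so that every run receives infinitely many blocks. A run which first appears at stage $i$ starts from $(z_i,J_i-C)$. These starting data converge to $(x_*,A_*)$.

At the end of a block, let $\rho$ be the current radius and $N$ the number of evaluations made by the active run. All these evaluation points have distance at least $\rho/2$ from $x_*$. Each stage adds $k-1$ to $N$ and replaces $\log(1/\rho)$ by $\mu\log(1/\rho)+O(1)$. We can therefore make the $s$th block so long that, at its end,

$$\big(\log(2/\rho)\big)^{1/N}\le\mu^{1/(k-1)}+1/s .$$

For every run, the lower limit in (1.2) is then at most $\mu^{1/(k-1)}$. This proves (5.1).

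For the bound $1+p$, take any nonsingular $J_0$ and any unit vector $u$, and allow one evaluation per stage. Use (5.3) with $J=J_i$ and $b=\pm J_iu$. One of the two zeros $z_i\pm\rho_i^{1+p}u$ has distance at least $\rho_i^{1+p}$ from the evaluation point. Choose it and put $\rho_{i+1}=\rho_i^{1+p}$. The rest of the argument is unchanged. ∎

We can now prove the main results.

THEOREM 5.4. *Every affine $\mathcal A\subseteq\mathbb R^{n\times n}$ with index $h\ge1$ satisfies* (1.3).

*Proof.* For the lower bound, take $m=h$ in (3.4) and use $d+2h\le5h$. If $h\le4c_n$, the upper bound follows from $\tau(\mathcal A)\le1+p$.

Otherwise put $k=\lceil h/c_n\rceil-1$. Then $k<h/c_n$, $k-1\ge h/(2c_n)$ and $k+1\le h$. By Theorem A1.1 of the appendix, $\nu_k(K)>0$ for a dense set of matrices $K$, and hence for a nonsingular one. Now apply (5.1). ∎

THEOREM 5.5. *For fixed $p$, formula* (1.4) *holds as $q\to\infty$. It also holds if the infimum is restricted to affine sets.*

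*Proof.* Theorem 4.2, with $m=\lceil\sqrt q/\log q\rceil$, gives the lower bound.

For the upper bound, let $n$ be maximal with $n(n+1)/2\le q$, and let $\mathcal A$ be the space of symmetric $n\times n$ matrices. If $V$ has $n-1$ columns, then $\mathcal S_V$ contains $ww^T$ for a unit vector $w$ orthogonal to those columns. Hence $\nu_{n-1}(I)\ge1$, and (5.1) gives

$$\log\tau(\mathcal A)\le\frac{\log(1+pn)}{n-2}=(1+o(1))\frac{\log q}{\sqrt{8q}}. \qquad ∎$$

For sparsity patterns, the constants in (1.3) can be improved directly. Let $h\ge3$, and choose a set $\mathcal I$ of $h$ rows whose sets $E_i$ of free positions have at least $h$ elements. Let $K$ have all its minors nonzero. Then the $h$th singular values of the submatrices $K_{E_i,\mathcal I}$, $i\in\mathcal I$, are at least some $\sigma>0$.

Suppose that $V$ has $h-1$ columns. For each $i\in\mathcal I$ there is a unit vector $a_i$, supported on $E_i$ and orthogonal to these columns, with $|a_i^TK_{\cdot,\mathcal I}|\ge\sigma$. Thus $e_ia_i^T\in\mathcal S_V$, and $|a_i^TKe_{i'}|\ge\sigma/\sqrt h$ for some $i'\in\mathcal I$. Multiplying the matrices $Ke_ia_i^T$ along the path $i\to i'\to\cdots$ shows that $\nu_{h-1}(K)>0$. By (3.4) and (5.1), as $h\to\infty$,

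$$\Big(\frac12-o(1)\Big)\frac{\log h}{h}\le\log\tau(\mathcal A)\le(1+o(1))\frac{\log h}{h}.$$

We have not determined whether the factor $\log\log n$ is necessary for general affine sets. Our upper bounds on the order also do not address randomized methods, or the smaller class of problems in which $F'(x)-C(x)\in\mathcal A$ at every $x$.

**Appendix: Nearly nilpotent spaces of matrices.**

**A1. Introduction.** Let $\mathcal S\subseteq\mathbb R^{n\times n}$ be a subspace with index $h$. We retain the notation of § 2 and the function $\nu_k$ of § 5. The *rank* of a space of matrices means the largest rank of its members.

THEOREM A1.1. *If $k\ge1$ and $\nu_k$ vanishes on a nonempty open set, then $h\le c_nk$.*

The proof compares two counts. For a matrix $M$ of rank $\varrho$, the equation $MV=0$ imposes at most $k\varrho$ conditions on $V$. Simultaneous nilpotency of $KM_1$ and $KM_2$ imposes a number of conditions on $K$ which is quadratic in the least rank of a nontrivial combination of $M_1$ and $M_2$. The comparison lets us pass to a subspace whose rank is roughly the square root of the previous one. We then repeat the process.

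**A2. Three lemmas.** For real matrices $M_1,M_2$, let $\mathcal N(M_1,M_2)$ be the algebraic set of those $K\in\mathbb C^{n\times n}$ for which every product of $k$ factors from $\{KM_1,KM_2\}$ is zero.

LEMMA A2.1. *If $\varrho\ge1$ and $\mathcal N(M_1,M_2)$ has codimension at most $2k\varrho$, then some nontrivial real combination of $M_1$ and $M_2$ has rank at most $4\sqrt{k\varrho}$.*

*Proof.* Let $m\ge0$ be maximal such that $[M_1U,M_2U]$ has rank $2m$ for some $U\in\mathbb R^{n\times m}$. Let $W$ be the image of this matrix. By maximality, the maps

$$L_u(a,b)=(aM_1+bM_2)u \bmod W,\qquad u\in\mathbb R^n,$$

have rank at most one. Take $L_u$ of maximal rank and a nonzero $(a,b)$ in its kernel. Lemma 2.1 shows that $aM_1+bM_2$ has rank at most $2m+1$. If $m=0$, we are done.

For $m\ge1$, consider the linear space $\Lambda=\{UX:X\in\mathbb C^{m\times n}\}$. The linear map

$$UX\mapsto(B_1,B_2)=(XM_1U,XM_2U)$$

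sends $\Lambda$ onto all pairs of complex $m\times m$ matrices. If $K=UX$ belongs to $\mathcal N=\mathcal N(M_1,M_2)$, then $KM_iU=UB_i$. All products of $k$ factors from $\{B_1,B_2\}$ therefore vanish, and so $B_1$ and $B_2$ are strictly triangular with respect to a common complete flag.

The flags form a variety of dimension $m(m-1)/2$, and for each flag there are $m(m-1)$ free entries. Such pairs consequently have codimension at least $2m^2-3m(m-1)/2=m(m+3)/2$. The same bound holds for the codimension of $\mathcal N\cap\Lambda$ in $\Lambda$.

Every irreducible component of $\mathcal N$ is a cone, so it meets $\Lambda$ at zero. By the affine dimension theorem, $\operatorname{codim}\mathcal N\ge m(m+3)/2$. Hence $(2m+1)^2\le4m(m+3)\le16k\varrho$. ∎

LEMMA A2.2. *Suppose that every pair of members of a real subspace $\mathcal T$ has a nontrivial combination of rank at most $s$. Then $\mathcal T_y$ has rank at most $3s$ for some vector $y$.*

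*Proof.* We may assume that some $M_0\in\mathcal T$ has rank greater than $3s$. Each $M\in\mathcal T$ then has a unique scalar $\lambda(M)$ with $\operatorname{rank}(M-\lambda(M)M_0)\le s$. This function is homogeneous. It is also additive, because $[\lambda(M+M')-\lambda(M)-\lambda(M')]M_0$ has rank at most $3s$.

The space $\mathcal T'=\ker\lambda$ has rank at most $s$. Let $M'$ have maximal rank in it. Since $M_0(\ker M')$ has dimension greater than $2s$, there is $y\in\ker M'$ with $M_0y\notin\operatorname{im}M'$. By Lemma 2.1,

$$My\in\lambda(M)M_0y+\operatorname{im}M'\qquad\text{for every }M\in\mathcal T .$$

Thus $\mathcal T_y\subseteq\mathcal T'$. ∎

Say that a subspace $\mathcal T\subseteq\mathcal S$ has *depth at most* $D$ if

$$\dim\mathcal T_Y\ge g_{D+j}\qquad\text{for all }j\ge0\text{ and }Y\in\mathbb R^{n\times j},$$

where the numbers $g_i$ are those of $\mathcal S$. The space $\mathcal S$ has depth at most zero. Passing from $\mathcal T$ to $\mathcal T_V$ raises a depth bound by at most the number of columns of $V$. A depth bound also passes to limits of subspaces of a fixed dimension, since $\dim\mathcal T_Y$ is upper semicontinuous in $\mathcal T$.

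LEMMA A2.3. *If $\mathcal T\subseteq\mathcal S$ has depth at most $D$ and rank $r$, then $h\le D+2r$.*

*Proof.* Let $M_0\in\mathcal T$ have rank $r$, and let the $r$ columns of $Y$ span a complement of $\ker M_0$. By Lemma 2.1, all members of $\mathcal T_Y$ have their images in $\operatorname{im}M_0$. For $U\in\mathbb R^{n\times h}$ regular for $\mathcal S$, it follows that

$$g_h=\dim\mathcal S_U\ge\dim\mathcal T_Y-hr\ge g_{D+r}-hr .$$

If $h>D+r$, then $g_{D+r}-g_h=r_{D+r+1}+\cdots+r_h\ge(h-D-r)h$. Comparing the two inequalities gives the result. ∎

**A3. Reduction of the rank.** We need three standard facts. A semialgebraic family of nonempty sets has a semialgebraic selection, and semialgebraic functions are analytic on the cells of a suitable cylindrical decomposition [2]. The third fact is Puiseux's theorem with parameters [21]. If $f(K,\varepsilon)$ is bounded, semialgebraic and analytic on $\mathcal O\times(0,\varepsilon_0)$, with $\mathcal O$ an open ball, then there are an integer $s\ge1$ and a smaller open ball $\mathcal O'$ such that $f(K,t^s)$ extends analytically across $\mathcal O'\times\{0\}$.

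LEMMA A3.1. *Assume the hypothesis of Theorem* A1.1. *If $\mathcal R\subseteq\mathcal S$ has depth at most $D$ and rank at most $\varrho$, where $\varrho\ge1$, then some subspace of $\mathcal R$ has depth at most $D+k+1$ and rank at most $12\sqrt{k\varrho}$.*

*Proof.* For $K$ in an open ball $\mathcal O$ and $\varepsilon>0$, choose $V(K,\varepsilon)\in\mathbb R^{n\times k}$ semialgebraically so that $\nu_k(K,\mathcal R_V)\le\varepsilon$. This is possible because $\mathcal R_V\subseteq\mathcal S_V$. Let $P(K,\varepsilon)$ be the orthogonal projection of $\mathcal R$ onto $\mathcal R_{V(K,\varepsilon)}$.

After shrinking $\mathcal O$, we may assume that $V$ and $P$ are analytic on $\mathcal O\times(0,\varepsilon_0)$. By Puiseux's theorem, we may also assume that $P(K,\varepsilon)$ and its first derivatives in $K$ converge, as $\varepsilon\to0$, to an analytic family of projections $P(K)$ and its derivatives. The image $\mathcal T(K)$ of $P(K)$ has depth at most $D+k$ and satisfies

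$$\nu_k(K,\mathcal T(K))=0. \tag{A3.1}$$

Let a dot denote differentiation with respect to $K$ in a direction $\Gamma$. For fixed $M\in\mathcal R$ and $\varepsilon>0$, differentiating $(PM)V=0$ gives

$$(\dot PM)V+(PM)\dot V=0 .$$

The matrix $PM$ has rank at most $\varrho$, so the linear map $\Gamma\mapsto(PM)\dot V$ has rank at most $k\varrho$. On its kernel we have $\dot PM\in\mathcal R_V$. Therefore

$$\Gamma\mapsto(I-P)\dot PM\quad\text{has rank at most }k\varrho. \tag{A3.2}$$

This rank bound survives the limit $\varepsilon\to0$. From now on, $P$ means $P(K)$. For $M\in\mathcal T(K)$ we have $P\dot PM=P\dot PPM=0$, so (A3.2) bounds the rank of $\Gamma\mapsto\dot PM$ itself.

Consider the analytic vector bundle

$$\mathcal E=\{(K,M_1,M_2):K\in\mathcal O,\ M_1,M_2\in\mathcal T(K)\}$$

and its projection onto the pair $(M_1,M_2)$. The vector $(\Gamma,0,0)$ is tangent to $\mathcal E$ exactly when $\dot PM_1=\dot PM_2=0$. The differential of the projection thus has a kernel of dimension at least $n^2-2k\varrho$ at every point.

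On a dense open subset of $\mathcal E$, the projection has locally constant rank. There its fibers are, locally, real analytic manifolds of dimension at least $n^2-2k\varrho$. By (A3.1), the fiber over $(M_1,M_2)$ lies in $\mathcal N(M_1,M_2)$. The latter therefore has complex codimension at most $2k\varrho$.

Lemma A2.1 now gives, on a dense subset of $\mathcal E$, a nontrivial real combination of $M_1$ and $M_2$ of rank at most $4\sqrt{k\varrho}$. This is a closed condition, as one sees by normalizing the coefficients, so it holds on all of $\mathcal E$. Fix any $K\in\mathcal O$ and apply Lemma A2.2 to $\mathcal T(K)$. The resulting space $\mathcal T(K)_y$ has the required depth and rank. ∎

*Proof of Theorem* A1.1. Start with $\mathcal S$, which has rank at most $\varrho_0=n$, and apply Lemma A3.1 repeatedly. After $i$ applications we have a subspace of depth at most $i(k+1)$ and rank at most

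$$\varrho_i=12\sqrt{k\varrho_{i-1}}=144k\Big(\frac{n}{144k}\Big)^{2^{-i}} .$$

For $i=\lceil\log_2\log_2(2n)\rceil$, this is at most $288k$. Lemma A2.3 then gives $h\le i(k+1)+576k\le c_nk$. ∎

REFERENCES

[1] N. AMSEL, P. AVI, T. CHEN, F. D. KELES, C. HEGDE, C. MUSCO, C. MUSCO AND D. PERSSON (2025), *Query efficient structured matrix learning*, arXiv:2507.19290.

[2] J. BOCHNAK, M. COSTE AND M.-F. ROY (1998), *Real Algebraic Geometry*, Springer, Berlin.

[3] M. BREŠAR AND P. ŠEMRL (1999), *On locally linearly dependent operators and derivations*, Trans. Amer. Math. Soc., 351, pp. 1257–1275.

[4] R. P. BRENT (1973), *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10, pp. 327–344.

[5] R. P. BRENT, S. WINOGRAD AND P. WOLFE (1973), *Optimal iterative processes for root-finding*, Numer. Math., 20, pp. 327–341.

[6] R. L. BRYANT, S. S. CHERN, R. B. GARDNER, H. L. GOLDSCHMIDT AND P. A. GRIFFITHS (1991), *Exterior Differential Systems*, Springer, New York.

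[7] A. R. CURTIS, M. J. D. POWELL AND J. K. REID (1974), *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13, pp. 117–119.

[8] J. E. DENNIS, JR. AND R. B. SCHNABEL (1979), *Least change secant updates for quasi-Newton methods*, SIAM Rev., 21, pp. 443–459.

[9] J. E. DENNIS, JR. AND H. F. WALKER (1981), *Convergence theorems for least-change secant update methods*, SIAM J. Numer. Anal., 18, pp. 949–987.

[10] M. DEREZIŃSKI, E. N. EPPERLY AND R. A. MEYER (2026), *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[11] H. FLANDERS (1962), *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37, pp. 10–16.

[12] D. M. GAY (1979), *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., 16, pp. 623–630.

[13] E. M. GOLD (1967), *Language identification in the limit*, Information and Control, 10, pp. 447–474.

[14] D. HALIKIAS AND A. TOWNSEND (2022), *Structured matrix recovery from matrix-vector products*, arXiv:2212.09841.

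[15] F. MANNEL (2021), *On the order of convergence of Broyden's method*, Calcolo, 58.

[16] C. MUSCO AND I. RAMESH (2026), *Nearly instance optimal sparse matrix approximation from matrix-vector products*, arXiv:2606.12179.

[17] A. S. NEMIROVSKY AND D. B. YUDIN (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[18] G. N. NEWSAM AND J. D. RAMSDELL (1983), *Estimation of sparse Jacobian matrices*, SIAM J. Algebraic Discrete Methods, 4, pp. 404–418.

[19] J. M. ORTEGA AND W. C. RHEINBOLDT (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

[20] S. E. OTTO (2023), *A note on recovering matrices in linear families from generic matrix-vector products*, preprint.

[21] W. PAWŁUCKI (1984), *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32, pp. 555–560.

[22] V. E. SHAMANSKII (1967), *A modification of Newton's method*, Ukrainian Math. J., 19, pp. 118–122.
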